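# Symmetry reduction of optimal control problems with many agents: uniform convergence of measure relaxations and the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetry-reduced moment-SOS hierarchy for the optimal control of $N$ identical agents that interact through finitely many moments of their states. The data are polynomial, and each agent is subject to Archimedean state, control and terminal constraints. No convexity or controllability is assumed. At a given order, the size of the relaxation is bounded independently of $N$. For feasible problems with a fixed initial distribution, we compute the limit of the worst error over $N$ as the order grows. It equals the upper limit of the gap between the relaxed $N$-agent cost and the mean-field cost. Hence the hierarchy converges uniformly in $N$ if and only if the mean-field limit holds. We verify this criterion for generic enlargements of the state and terminal constraints. Then we give an example where it fails and the order must grow linearly with $N$.

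## 1 Introduction

Occupation measures turn a polynomial optimal control problem into a linear program [22], which the moment-SOS hierarchy approximates by semidefinite programs (SDPs) [13]. Augier, Henrion, Korda and Magron [1, Theorem 5.3] proved that the hierarchy still converges when it is restricted to pseudo-moments invariant under a finite symmetry group. Their theorem concerns one problem and one group, and gives no error bound. Convergence rates are known for some control and generalized moment problems [11, 8, 23], and optimal rates for static problems were announced in [2]. These estimates are also for a fixed dimension.

Symmetry is most useful when the group grows with the dimension, as it does for $N$ identical agents. The size of the reduced SDP then stops growing with $N$, as was shown for static problems in [20, 19]. This gain is real only if the order needed for a given accuracy stays bounded too. Here we determine when it does, in the presence of hard state and terminal constraints.

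The closest works on this question are static. Klep, Magron and Volčič [10] give a convergent hierarchy for polynomials in the moments of a measure. Levin and Chandrasekaran [16] obtain bounds valid in all dimensions by sampling coordinates. In the other direction, Grigoriev [9] and Laurent [15] prove degree lower bounds by counting with fractional populations, a method developed further by Potechin [18]. We use both ideas. Mean-field limits of control problems are studied in [7, 4, 17], and occupation measures are combined with Frank–Wolfe methods for such problems in [24]. These four papers do not analyze the moment-SOS hierarchy.

### 1.1 Contributions

We consider $N$ identical agents with polynomial data and Archimedean constraints, coupled through finitely many moments of their states. Write $\rho_N^\star$ for the value of the linear program on measures, $\rho^G_{N,k}$ for its symmetric relaxation of order $k$, and $\rho_\infty$ for the value of the mean-field linear program.

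1. For feasible problems with a fixed initial distribution, for instance a common starting point, we prove
$$\lim_{k\to\infty}\ \sup_N\,\bigl(\rho_N^\star-\rho^G_{N,k}\bigr)=\limsup_{N\to\infty}\rho_N^\star-\rho_\infty .$$
The right-hand side vanishes for generic enlargements of the constraints (Corollary 5.4). It can be positive under the assumptions of [1] (Section 8).

2. For every initial configuration we prove
$$\rho^G_{N,k}\ge\rho_N^\Lambda-C\Lambda\,k^{-1/(\kappa+2)} .$$
Here $\rho_N^\Lambda$ is the optimal cost when the dynamics and the state and terminal constraints are penalized with weight $\Lambda\ge1$. The constant $C$ and the Łojasiewicz exponent $\kappa$ depend only on the data of one agent.

The case $N=1$ of the second result contains [1, Theorem 5.3], and allows any compact group.

## 2 Notations

- $|\cdot|$ is the Euclidean norm, $c_-=\max(-c,0)$, and $d_S=\min(1,\operatorname{dist}(\cdot,S))$. For a multi-index $\gamma$, $|\gamma|$ is its total degree.
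- $\mathcal P(S)$ is the set of Borel probability measures on $S$ with the weak-$\star$ topology, and $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$.
- Bold letters denote configurations, such as $\mathbf x=(x_1,\dots,x_N)$. The empirical measure of $\mathbf x$ is $\nu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. For a list of indices $I=(I_1,\dots,I_M)$, we set $\mathbf x_I=(x_{I_1},\dots,x_{I_M})$.
- For a real power series $F=\sum F_\gamma\zeta^\gamma$, we set $\|F\|_R=\sum|F_\gamma|R^{|\gamma|}$. This norm is submultiplicative. The truncation of $F$ to degree $j$ is $F_{\le j}$.
- $C$ denotes constants that depend only on the data of one agent. They never depend on $N$, $k$, $\Lambda$ or the initial configuration.

## 3 Definitions and basic facts

Let $X=\{v_j\ge0\}$ and $K=\{\theta_j\ge0\}$ in $\mathbb R^n$, and $U=\{w_j\ge0\}$ in $\mathbb R^m$, be nonempty sets defined by finitely many polynomials. Let $b:\mathbb R^n\to\mathbb R^r$, $f(x,u,\xi)$, $h(t,x,u,\xi)$ and $H(x,\xi)$ be polynomial maps. Put
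$$\xi(\mathbf x)=\frac1N\sum_i b(x_i),\qquad f_i^N=f(x_i,u_i,\xi(\mathbf x)),$$
$$h^N=\frac1N\sum_i h(t,x_i,u_i,\xi(\mathbf x)),\qquad H^N=\frac1N\sum_iH(x_i,\xi(\mathbf x)).$$
Fix $d\ge2$ that bounds the degrees of the constraints and, for all $N$, those of $f_i^N,h^N,H^N$. Given $\mathbf a\in X^N$, consider
$$\begin{aligned}\rho_N=\inf\ &\int_0^1h^N(t,\mathbf x,\mathbf u)\,dt+H^N(\mathbf x(1))\\ \text{s.t. }&\dot x_i=f_i^N(\mathbf x,\mathbf u),\quad \mathbf x(0)=\mathbf a,\\ &x_i(t)\in X,\quad u_i(t)\in U,\quad x_i(1)\in K.\end{aligned}\tag{OCP}$$

The following assumption is in force throughout.

**Assumption 1.**

- For some $R\ge1$, the polynomial $R^2-|\cdot|^2$ belongs to each of the three quadratic modules generated by $(v_j)$, $(\theta_j)$ and $(w_j)$.
- A compact group $\Gamma$, possibly trivial, acts on $\mathbb R^n,\mathbb R^m,\mathbb R^r$ by continuous orthogonal representations. The sets $X,K,U$ and the costs $h,H$ are invariant, and $b,f$ are equivariant.

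The symmetry group is $G=\Gamma\times S_N$, where $\Gamma$ acts on all agents at once and $S_N$ permutes them. Orthogonality can always be arranged by a linear change of variables. The setting of [1] is thus the case where $N=1$, $\Gamma$ is finite and $\mathbf a$ is invariant.

By the Łojasiewicz inequality [3, Corollary 2.6.7], there is $\kappa\ge1$ such that each set $S=\{g_j\ge0\}$ among $X,K,U$ satisfies
$$\operatorname{dist}(x,S)^\kappa\le C\sum_jg_j(x)_-\qquad\text{for }|x|\le2R.\tag{1}$$
The same holds for $[0,1]=\{t(1-t)\ge0\}$. For the usual descriptions of boxes, balls and spheres one can take $\kappa=1$.

### 3.1 Linear programs on measures

Let $\mathcal A_N\phi=\partial_t\phi+\sum_i\nabla_{x_i}\phi\cdot f_i^N$. The value $\rho_N^\star$ is the infimum of $\int h^Nd\mu+\int H^Nd\mu_T$ over nonnegative measures $\mu$ on $[0,1]\times X^N\times U^N$ and $\mu_T$ on $K^N$ such that
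$$\int\phi(1,\cdot)\,d\mu_T-\int\mathcal A_N\phi\,d\mu=\phi(0,\mathbf a)\qquad\text{for all }\phi\in\mathbb R[t,\mathbf x].\tag{2}$$
We have $\rho_N^\star\le\rho_N$, with equality under the convexity assumptions of [1, 22].

To define the mean-field program, let $\Phi(t,\nu)$ be a formal polynomial in $t$ and finitely many moments $\langle\nu,x^\alpha\rangle$. Write $\partial_\alpha\Phi$ for its derivative with respect to $\langle\nu,x^\alpha\rangle$. For $\nu\in\mathcal P(X\times U)$ set
$$\mathcal A\Phi(t,\nu)=\partial_t\Phi+\sum_\alpha\partial_\alpha\Phi\,\bigl\langle\nu,\nabla x^\alpha\cdot f(x,u,\langle\nu,b\rangle)\bigr\rangle .$$

**Definition 3.1.** For $\nu_0\in\mathcal P(X)$, the mean-field cost $\rho_\infty$ is the infimum of
$$\int\bigl\langle\nu,h(t,\cdot,\cdot,\langle\nu,b\rangle)\bigr\rangle\,d\Pi(t,\nu)+\int\bigl\langle\nu,H(\cdot,\langle\nu,b\rangle)\bigr\rangle\,d\Pi_T(\nu)$$
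over probability measures $\Pi$ on $[0,1]\times\mathcal P(X\times U)$ and $\Pi_T$ on $\mathcal P(K)$ such that
$$\int\Phi(1,\cdot)\,d\Pi_T-\int\mathcal A\Phi\,d\Pi=\Phi(0,\nu_0)\qquad\text{for all }\Phi.\tag{3}$$

By compactness, the infimum is attained when it is finite. If $\phi=\Phi(t,\nu_{\mathbf x})$, the chain rule gives
$$\mathcal A_N\phi=\mathcal A\Phi(t,\nu_{(\mathbf x,\mathbf u)}).\tag{4}$$
Solutions of (2) have mass one, as the tests $\phi=1$ and $\phi=t$ show. Pushing them forward by the empirical measure yields
$$\rho_\infty\le\rho_N^\star\qquad\text{whenever }\nu_{\mathbf a}=\nu_0.\tag{5}$$

### 3.2 Relaxation scheme

Let $\mu_0$ be the Haar average of $\delta_{\mathbf a}$ over $G$. It equals $\delta_{\mathbf a}$ when $\mathbf a$ is invariant.

**Definition 3.2.** For $k\ge d$, the value $\rho^G_{N,k}$ is the infimum of $L_z(h^N)+L_y(H^N)$ over $G$-invariant linear functionals $L_z$ on $\mathbb R[t,\mathbf x,\mathbf u]_{2k}$ and $L_y$ on $\mathbb R[\mathbf x]_{2k}$ such that
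$$\begin{aligned}&L_z(gP^2)\ge0\quad\text{for }g\in\{1,\ t(1-t),\ v_j(x_i),\ w_j(u_i)\},\\ &L_y(gP^2)\ge0\quad\text{for }g\in\{1,\ \theta_j(x_i)\},\\ &L_y(\phi(1,\cdot))-L_z(\mathcal A_N\phi)=\int\phi(0,\cdot)\,d\mu_0,\end{aligned}\tag{Q}$$
whenever $\deg(gP^2)\le2k$ and $\deg\phi\le2k+1-\max(1,\deg f_1^N)$.

The block diagonalization used in [1] does not change this value. The sequence $(\rho^G_{N,k})_k$ is nondecreasing. Averaging a solution of (2) over $G$ gives $\rho^G_{N,k}\le\rho_N^\star$.

**Remark 3.3.** In [1], the localizing conditions are imposed only on the marginals in time, state and control. All results below hold for that variant too. Indeed, our lower bound uses a condition with $g\ne1$ only when $P$ depends on the same single block $t$, $x_i$ or $u_i$ as $g$. The feasible points that we construct satisfy all of (Q).

### 3.3 Penalized problem

Let $B$ be the closed ball of radius $R$ in $\mathbb R^n$, and let $\bar x$ be the projection of $x$ onto $B$. A *path* is a pair $(x,u)$, where $x:[0,1]\to\mathbb R^n$ is absolutely continuous and $u:[0,1]\to U$ is measurable. A *process* is an $N$-tuple of paths. Its cost $J$ and defect $\Delta=\frac1N\sum_i\Delta_i$ are given by
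$$J=\int_0^1h^N(t,\bar{\mathbf x},\mathbf u)\,dt+H^N(\bar{\mathbf x}(1)),$$
$$\Delta_i=\int_0^1\Bigl(|\dot x_i-f_i^N(\bar{\mathbf x},\mathbf u)|+d_X(x_i)\Bigr)dt+d_K(x_i(1)).$$

**Definition 3.4.** For $\Lambda\ge1$, set $\rho_N^\Lambda(\mathbf a)=\inf\{J+\Lambda\Delta:\ \mathbf x(0)=\mathbf a\}$.

We have $|J|\le C$, and $\rho_N^\Lambda$ is a $G$-invariant function of $\mathbf a$.

## 4 Techniques and properties for many agents

### 4.1 Size of the relaxation

Write $\pi_i=(x_i,u_i)$. The next lemma adapts the use of partially symmetric test polynomials in [19, 18].

**Lemma 4.1.** Let $L$ be an $S_N$-invariant linear functional, let $g\in\mathbb R[t,\pi_1]$, and let $j\le k$. Suppose that $L(gP^2)\ge0$ for all $P$ of degree at most $j$ that are invariant under permutations of the agents $k+2,\dots,N$. Then $L(gP^2)\ge0$ for all $P$ of degree at most $j$.

*Proof.* Declare the monomials orthonormal. Let $E$ be the orthogonal projection onto the negative spectral subspace of the form $L(gP^2)$. It commutes with the permutations that fix agent $1$. If $E\neq0$, some monomial has a nonzero image $P$. After relabelling, this monomial involves only the agents $1,\dots,k+1$. Then $P$ has the stated invariance and $L(gP^2)<0$, a contradiction. ∎

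**Corollary 4.2.** For every $N$, Problem (Q) is an SDP with at most $C$ matrix inequalities. The size of each matrix and the number of unknowns in each functional are at most $2^{(2k+1)(n+m+1)}$.

*Proof.* By invariance, only the constraints of agent $1$ are needed. The unknowns are indexed by $S_N$-orbits of monomials of degree at most $2k$. By Lemma 4.1, the rows are indexed by orbits of monomials of degree at most $k$ under permutations of the agents $k+2,\dots,N$. Every orbit of either kind contains a monomial in $t$ and the first $2k+1$ agents. Counting these monomials gives the bound. Invariance under $\Gamma$ only removes unknowns. ∎

We also use a classical fact on power sums.

**Lemma 4.3.** A polynomial of degree at most $k$ that is invariant under permutations of the agents $j+1,\dots,N$ can be written as a polynomial of degree at most $k$ in $t,\pi_1,\dots,\pi_j$ and the moments of $\nu_{\boldsymbol\pi}$ of order at most $k$.

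*Proof.* By inclusion-exclusion, a sum of $\pi_{i_1}^{\alpha_1}\cdots\pi_{i_l}^{\alpha_l}$ over distinct indices greater than $j$ is a linear combination of products of power sums, with the same total degree. Each power sum $\sum_{i>j}\pi_i^\alpha$ equals $N\langle\nu_{\boldsymbol\pi},\pi^\alpha\rangle-\sum_{i\le j}\pi_i^\alpha$. ∎

Both lemmas also hold for polynomials that do not involve the controls or the time.

### 4.2 Properties of the penalized problem

The following three lemmas are proved in Appendix A.

**Lemma 4.4.** Consider a sequence of processes, with any numbers of agents, whose initial empirical measure is $\nu_0$ and whose defects tend to $0$. Then $\liminf J\ge\rho_\infty$. If $N$ and $\mathbf a$ are constant along the sequence, then $\liminf J\ge\rho_N^\star$.

**Lemma 4.5.** Let $M\le N$, and let $I_1,\dots,I_M$ be independent and uniform in $\{1,\dots,N\}$. Then
$$\mathbb E\,\rho_M^\Lambda(\mathbf a_I)\ge\rho_N^\Lambda(\mathbf a)-C\Lambda M^{-1/2}.$$

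**Lemma 4.6.** For every $M$ and $\Lambda$, there is a function $V$ on $\mathbb R\times(\mathbb R^n)^M$ with $V(0,\cdot)=\rho_M^\Lambda$ and $|V(0,\cdot)|\le C\Lambda$, such that
$$|V(s,\mathbf p)-V(s',\mathbf p')|\le C\Lambda|s-s'|+\frac\Lambda M\sum_i|p_i-p_i'|,\tag{6}$$
$$V(1,\mathbf p)\le H^M(\bar{\mathbf p})+\frac\Lambda M\sum_id_K(p_i).\tag{7}$$
Moreover, let $\bar s$ be the projection of $s$ onto $[0,1]$. For almost every $(s,\mathbf p)$ and all $\mathbf u\in U^M$,
$$\partial_sV+\sum_i\nabla_{p_i}V\cdot f_i^M(\bar{\mathbf p},\mathbf u)+h^M(\bar s,\bar{\mathbf p},\mathbf u)+\frac\Lambda M\sum_id_X(p_i)\ge0.\tag{8}$$

## 5 Uniform convergence of the symmetry adapted relaxation

To compare different values of $N$, we fix the initial distribution.

**Assumption 2.** The number $N$ ranges over an infinite set $\mathcal N$. For all $N\in\mathcal N$, the initial configuration has the same empirical measure $\nu_0$, and $\rho_N^\star<\infty$.

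In particular, $\nu_0$ has finite support. An $S_N$-invariant initial condition corresponds to $\nu_0=\delta_{x_0}$.

**Theorem 5.1.** Let Assumption 1 hold.

1. There are $C$ and $k_1$, depending only on the data of one agent, such that for all $N\ge1$, $\mathbf a\in X^N$, $\Lambda\ge1$ and $k\ge k_1$,
$$\rho_N^\Lambda-C\Lambda k^{-1/(\kappa+2)}\ \le\ \rho^G_{N,k}\ \le\ \rho_N^\star=\sup_{\Lambda'\ge1}\rho_N^{\Lambda'}.$$
In particular, $\rho^G_{N,k}\to\rho_N^\star$ as $k\to\infty$.

2. If Assumption 2 also holds, then
$$\lim_{k\to\infty}\liminf_{N\to\infty}\rho^G_{N,k}=\lim_{k\to\infty}\limsup_{N\to\infty}\rho^G_{N,k}=\rho_\infty,$$
and
$$\lim_{k\to\infty}\ \sup_{N\in\mathcal N}\bigl(\rho_N^\star-\rho^G_{N,k}\bigr)=\limsup_{N\to\infty}\rho_N^\star-\rho_\infty.\tag{9}$$
The hierarchy converges uniformly in $N\in\mathcal N$ if and only if $\rho_N^\star\to\rho_\infty$.

The theorem rests on two propositions, proved in Sections 6 and 7.

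**Proposition 5.2.** Under Assumption 2, for every $k\ge d$ there is $N_0$ such that $\rho^G_{N,k}\le\rho_\infty$ for all $N\in\mathcal N$ with $N\ge N_0$.

**Proposition 5.3.** There is $k_1$, depending only on the data of one agent, such that $\rho^G_{N,k}\ge\rho_N^\Lambda-C\Lambda k^{-1/(\kappa+2)}$ for all $N$, $\mathbf a$, $\Lambda\ge1$ and $k\ge k_1$.

*Proof of Theorem 5.1.* The two inequalities of part 1 come from Proposition 5.3 and Section 3.2. Letting $k\to\infty$ in them gives $\rho_N^\Lambda\le\rho_N^\star$. If $\sup_\Lambda\rho_N^\Lambda$ is finite, then near-minimizers have defect tending to $0$ as $\Lambda\to\infty$, because $J$ is bounded. Lemma 4.4 then gives $\sup_\Lambda\rho_N^\Lambda\ge\rho_N^\star$. This proves part 1.

The same argument, with $N$ allowed to vary, gives $\sup_\Lambda\inf_{N\in\mathcal N}\rho_N^\Lambda\ge\rho_\infty$. Since Proposition 5.3 is uniform in $N$, we obtain
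$$\lim_{k\to\infty}\inf_{N\in\mathcal N}\rho^G_{N,k}\ge\rho_\infty.\tag{10}$$
Together with Proposition 5.2, this identifies the two iterated limits.

Let $e_k$ be the supremum in (9). It is nonincreasing in $k$. Proposition 5.2 gives $e_k\ge\limsup_N\rho_N^\star-\rho_\infty$ for every $k$. Conversely, fix $N_1$. Applying part 1 to each $N\le N_1$ and (10) to the others, we get
$$\lim_ke_k\le\max\Bigl(0,\ \sup_{N>N_1}\rho_N^\star-\rho_\infty\Bigr).$$
By (5), the second entry is nonnegative. Letting $N_1\to\infty$ proves (9). The last assertion follows from (9) and (5). ∎

We now give two situations in which convergence is uniform. For $0<\eta<\eta_0$, replace each $v_j$ and $\theta_j$ by $v_j+\eta$ and $\theta_j+\eta$. Denote the new sets by $X_\eta$ and $K_\eta$.

**Corollary 5.4.** Suppose that Assumption 2 holds and that Assumption 1 holds for every $\eta\in(0,\eta_0)$. Then, for all but countably many such $\eta$, the hierarchy of the perturbed problem converges uniformly in $N\in\mathcal N$.

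The hypothesis on $\eta$ holds, for example, if $\Gamma$ is trivial and both families contain a ball constraint.

*Proof.* The function $\rho_\infty(\eta)$ is finite and nonincreasing, so it is continuous outside a countable set. By (5) and Theorem 5.1, it suffices to show that
$$\limsup_N\rho_N(\eta)\le\rho_\infty(\eta')\qquad\text{for }0<\eta'<\eta .$$

Work with the constraints for $\eta'$, and take $R$ large enough for both parameters. Propositions 5.2 and 5.3 give $\limsup_N\rho_N^\Lambda\le\rho_\infty(\eta')$ for every $\Lambda$. Letting $\Lambda$ grow slowly with $N$, we obtain processes with $\Delta\to0$ and $\limsup_NJ\le\rho_\infty(\eta')$.

Put $\delta=\sqrt\Delta$, and call agent $i$ bad if $\Delta_i>\delta$. The proportion of bad agents is at most $\delta$. For large $N$, each atom of $\nu_0$ is therefore the starting point of a good agent. Replace each bad path by a good path with the same starting point. The mean field $\xi(\bar{\mathbf x}(t))$ and the cost change by at most $C\delta$, and now $\max_i\Delta_i\le C\delta$.

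Keep the controls, and solve $\dot x_i'=f_i^N(\bar{\mathbf x}',\mathbf u)$ from the same initial configuration. Grönwall's lemma gives $\max_i\|x_i'-x_i\|_\infty\le C\delta$. Each $x_i'$ is $C$-Lipschitz and satisfies $\int d_{X_{\eta'}}(x_i')\,dt\le C\delta$. For small $\delta$, it thus stays within $C\sqrt\delta$ of $X_{\eta'}$, and it ends within $C\delta$ of $K_{\eta'}$. These compact sets lie in the interiors of $X_\eta\subset B$ and $K_\eta$. Hence, for large $N$, the pair $(\mathbf x',\mathbf u)$ is admissible for $\eta$, with cost at most $J+C\delta$. ∎

**Corollary 5.5.** Suppose that every trajectory from $\mathbf a$ with controls in $U$ stays in $X^N$ and ends in $K^N$. Then
$$0\le\rho_N-\rho^G_{N,k}\le Ck^{-1/(\kappa+2)}\qquad\text{for }k\ge k_1 .$$

*Proof.* Given a process, let $\mathbf x'$ be the true trajectory with the same controls. It is admissible, and Grönwall's lemma gives $\frac1N\sum_i|x_i(t)-x_i'(t)|\le C\Delta$. Hence $J\ge\rho_N-C\Delta$. Thus $\rho_N^\Lambda\ge\rho_N$ for some $\Lambda\le C$, and Theorem 5.1 applies. ∎

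This covers coupled qubits $\dot x_i=(A_0+u_iA_1+\xi A_2)x_i$ with antisymmetric matrices, scalar $\xi$, $X=K=\mathbb S^2$ and $U=[-1,1]$. By Corollary 4.2, their optimal cost is obtained within $\varepsilon$ by an SDP of size $\exp(O(\varepsilon^{-3}))$, for every $N$ and every initial configuration.

## 6 Pseudo-moments from a mean-field solution

We prove Proposition 5.2. The idea, which goes back to [9, 15, 18], is to sample without replacement from a population $N\nu$ that need not be integral. For a compactly supported probability measure $\nu$, define the signed measure
$$\nu^{[N]}(d\pi_1,\dots,d\pi_N)=\prod_{j=1}^N\frac{\bigl(N\nu-\sum_{i<j}\delta_{\pi_i}\bigr)(d\pi_j)}{N-j+1}.$$
Each factor has mass one. The marginal $\nu^{[N]}_j$ on the first $j$ coordinates is therefore the product of the first $j$ factors.

**Lemma 6.1.**

1. The measure $\nu^{[N]}$ is $S_N$-invariant.
2. The marginal $\nu_j^{[N]}$ is concentrated on $(\operatorname{supp}\nu)^j$. For fixed $j$, it tends to $\nu^{\otimes j}$ in total variation as $N\to\infty$, uniformly in $\nu$.
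3. Let $Q$ be a polynomial in $\pi_1,\dots,\pi_j$ and in moments, of degree at most $N-j$ in the latter. Then
$$\int Q(\pi_1,\dots,\pi_j,\nu_{\boldsymbol\pi})\,d\nu^{[N]}=\int Q(\pi_1,\dots,\pi_j,\nu)\,d\nu_j^{[N]}.$$

*Proof.* Put $\nu'=N\nu-\sum_{i<j}\delta_{\pi_i}$. The product of the numerators of factors $j$ and $j+1$ is $\nu'\otimes\nu'$ minus the image of $\nu'$ on the diagonal. This is symmetric in $(\pi_j,\pi_{j+1})$, and so are the later factors. This proves the first claim.

The support statement follows by induction on $j$. Factor $j$ differs from $\nu$ by at most $2(j-1)/(N-j+1)$ in total variation, which gives the convergence.

Integrating $\frac1N\sum_i\psi(\pi_i)$ against the last factor gives exactly $\langle\nu,\psi\rangle$. By symmetry,
$$\int\varphi\,\langle\nu_{\boldsymbol\pi},\psi\rangle\,d\nu^{[N]}=\langle\nu,\psi\rangle\int\varphi\,d\nu^{[N]}$$
whenever $\varphi$ is a sum of functions that each involve fewer than $N$ agents. A function of $j$ agents multiplied by fewer than $N-j$ empirical moments is such a sum. We may thus replace the empirical moments in $Q$ one at a time. ∎

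*Proof of Proposition 5.2.* By (5), $\rho_\infty$ is finite. Take an optimal pair $(\Pi,\Pi_T)$ and average it over $\Gamma$. The cost is unchanged, and the right-hand side of (3) becomes $\int_\Gamma\Phi(0,\tau_\#\nu_0)\,d\tau$. Define the $G$-invariant functionals
$$L_z(P)=\iint P(t,\boldsymbol\pi)\,d\nu^{[N]}\,d\Pi(t,\nu),\qquad L_y(P)=\iint P(\mathbf x)\,d\nu^{[N]}\,d\Pi_T(\nu).$$

*Linear constraints and cost.* By invariance, it suffices to check the Liouville equation in (Q) for $S_N$-invariant $\phi$. By Lemma 4.3, such a $\phi$ equals $\Phi(t,\nu_{\mathbf x})$ with $\deg\Phi\le2k$. For large $N$, identity (4) and Lemma 6.1(3) turn the equation into the averaged form of (3). The same lemma shows that the cost is exactly $\rho_\infty$.

*Positivity.* Let $g(t,\pi_1)$ be one of the constraints on $L_z$, including $g=1$. Let $\mathcal V$ be the space of polynomials of degree at most $k$ in $t,\pi_1,\dots,\pi_{k+1}$ and the moments of order at most $k$. This space is finite dimensional and independent of $N$. By Lemmas 4.1, 4.3 and 6.1(3), it suffices to show that, for large $N$, the form
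$$\mathcal B_N(Q,Q')=\iint g\,Q\,Q'\,d\nu^{[N]}_{k+1}\,d\Pi(t,\nu)$$
is positive semidefinite on $\mathcal V$. Here the moments in $Q$ and $Q'$ are evaluated at $\nu$.

By Lemma 6.1(2), $\mathcal B_N$ converges to the form $\mathcal B_\infty$ defined with $\nu^{\otimes(k+1)}$, which is positive semidefinite. Let $Q$ lie in the kernel $\mathcal V_0$ of $\mathcal B_\infty$. For $\Pi$-almost every $(t,\nu)$, the continuous nonnegative function $gQ^2$ has integral zero. Hence $gQ$ vanishes on all of $(\operatorname{supp}\nu)^{k+1}$, including the diagonals. Since $\nu^{[N]}_{k+1}$ is concentrated on that set, $\mathcal B_N(Q,\cdot)=0$.

Thus $\mathcal V_0$ lies in the kernel of every $\mathcal B_N$. On a fixed complement of $\mathcal V_0$, the form $\mathcal B_\infty$ is positive definite, and so is $\mathcal B_N$ for large $N$. Therefore $\mathcal B_N\succeq0$ for large $N$.

There are finitely many $g$, and the argument for $L_y$ is the same. Hence $(L_z,L_y)$ is feasible for large $N$. ∎

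## 7 A lower bound independent of the number of agents

We prove Proposition 5.3. We test the Liouville equation with the value function of a small random sample of agents, smoothed by a squared kernel. Squared kernels are a standard tool in the analysis of SOS hierarchies; see for instance [6].

Throughout the section, $(L_z,L_y)$ is feasible for (Q), and $k\ge k_1$ with $k_1$ large in terms of the data of one agent. Put $k'=\lfloor k/3\rfloor$ and $\zeta=(t,\mathbf x,\mathbf u)$. The tests $\phi=1$ and $\phi=t$ give $L_y(1)=L_z(1)=1$.

### 7.1 Extension to power series

The *constraints of a block* $t$, $x_i$ or $u_i$ are its defining polynomials together with $g_0=R^{2d}-|\cdot|^{2d}$. They all lie in the quadratic module of that block. For the time block, this follows from $1-t^2=(1-t)^2+2t(1-t)$. For $L_y$, the block $x_i$ carries the constraints of $K$.

**Lemma 7.1.** For $L\in\{L_z,L_y\}$, set $\tilde L(F)=L(F_{\le k})$. Then $|\tilde L(F)|\le\|F\|_R$. Moreover,
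$$\tilde L(gF^2)\ge-C2^{-k'}\|F\|_{2R}^2\tag{11}$$
if $g=1$, or if $g$ is a constraint of a block and $F$ depends only on that block. Finally, every power series $\phi(t,\mathbf x)$ with $\|\phi\|_{2R}<\infty$ satisfies
$$\Bigl|\tilde L_y(\phi(1,\cdot))-\tilde L_z(\mathcal A_N\phi)-\int\phi(0,\cdot)\,d\mu_0\Bigr|\le Ck2^{-k'}\|\phi\|_{2R}.\tag{12}$$

*Proof.* For each scalar coordinate $\zeta_a$, the polynomial $R^2-\zeta_a^2$ has a certificate of bounded degree in its block. By induction, $L(\zeta_a^{2j})\le R^{2j}$ for $j\le\lceil k/2\rceil$.

We pass to mixed moments as in [14]. Among the $\gamma$ with $|\gamma|=j$, choose one that maximizes $L(\zeta^{2\gamma})$ and, subject to this, maximizes $\sum\gamma_a^2$. Suppose that it has two nonzero entries. Moving one unit between them in either direction gives two multi-indices $\gamma^\pm$. By Cauchy–Schwarz,
$$L(\zeta^{2\gamma})^2\le L(\zeta^{2\gamma^+})\,L(\zeta^{2\gamma^-}),$$
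so both are maximizers. One of them has a larger sum of squares, a contradiction. Hence the maximum is attained at a pure power. Another use of Cauchy–Schwarz gives $|L(\zeta^\gamma)|\le R^{|\gamma|}$ for $|\gamma|\le k$, which is the first claim.

For (11), note that $\tilde L(gF_{\le k'}^2)=L(gF_{\le k'}^2)\ge0$ and that $\|F-F_{\le k'}\|_R\le2^{-k'}\|F\|_{2R}$.

The left-hand side of (12) vanishes for $\phi_{\le k'}$. The components of $f_i^N$ have norm at most $C$, because $\xi(\mathbf x)$ is an average. A monomial $\zeta^\gamma$ therefore contributes at most $C(1+|\gamma|)R^{|\gamma|}$. Summing over $|\gamma|>k'$ gives (12). ∎

### 7.2 Sampling and smoothing

With a constant $C_0\ge1$ chosen below, set
$$\varepsilon=C_0k^{-1/(\kappa+2)},\qquad \ell=\varepsilon^{-\kappa},\qquad M=\min(N,\lceil\varepsilon^{-2}\rceil).$$
We take $k_1$ so large that $\varepsilon\le1$. Then $1/\varepsilon\le\ell\le k$.

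If $M=N$, let $I=(1,\dots,N)$. Otherwise, let $I_1,\dots,I_M$ be independent and uniform in $\{1,\dots,N\}$. The vector $\zeta_I=(t,\mathbf x_I,\mathbf u_I)$ has dimension $D=1+M(n+m)$.

Fix a real function $\chi$ with $\int\chi^2=1$ whose Fourier transform lies in $C_c^\infty(-1,1)$. It is entire, and $|\chi(w)|\le C(1+|w|)^{-2d-1}e^{|\operatorname{Im}w|}$. For $Y=(s,\mathbf p,\mathbf q)\in\mathbb R^D$, put
$$\Psi_Y(\zeta)=\prod_{a=1}^D\sqrt\ell\,\chi\bigl(\ell(Y_a-(\zeta_I)_a)\bigr).$$
By Cauchy's estimate on the disc of radius $4R$, factor $a$ has $\|\cdot\|_{2R}$-norm at most $e^{C\ell}(1+|Y_a|)^{-2d-1}$. Since $D\ell\le CC_0^{-\kappa-2}k$, we can fix $C_0$ so that
$$\int\|\Psi_Y\|_{2R}^2\,(1+|Y|)^{4d}\,dY\le e^{CD\ell}\le2^{k'/2}.\tag{13}$$
The same bound holds for the product over any subset of the coordinates.

Call $\varphi(I,Y,\zeta)$ *tame* if it is Borel in $Y$, polynomial in $\zeta$, and satisfies $\|\varphi(I,Y,\cdot)\|_{2R}\le C(1+|Y|)^{2d}$. For tame functions and products of two of them, define
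$$\mathcal E(\varphi)=\mathbb E_I\int\tilde L_z(\Psi_Y^2\varphi)\,dY,\qquad[\varphi]=\sup_\alpha|\mathcal E(\alpha\varphi)|,$$
where $\alpha(I,Y)$ ranges over Borel functions with values in $[-1,1]$. Then $[\cdot]$ is a seminorm.

By (13), the integral in $Y$ converges in norm. It therefore commutes with $\tilde L_z$ and can be computed at real $\zeta$. There, $\Psi_Y^2\,dY$ is the law of $\zeta_I+W/\ell$, where $W$ has independent coordinates with density $\chi^2$. In particular, $\mathcal E(1)=1$, and coordinates of $Y$ that do not occur in $\varphi$ integrate out exactly. By (11) and (13), every tame $\varphi$ satisfies
$$\mathcal E(\varphi^2)\ge-C2^{-k'/2}\ge-C\ell^{-2}.\tag{14}$$

**Lemma 7.2.** The following hold for tame functions.

1. If $\mathcal E(\varphi^2)\le C\delta^2$ with $1/\ell\le\delta\le1$, then $[\varphi]\le C\delta$. In particular, $[1]\le C$.
2. If $\varphi\ge0$ does not depend on $\zeta$, then $0\le[\varphi]\le\mathcal E(\varphi)+C\ell^{-2}$.
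3. If $\varphi$ and finitely many $\varphi_j$ do not depend on $\zeta$, and $|\varphi|\le\sum c_j|\varphi_j|$ with constants $c_j\ge0$, then $[\varphi]\le\sum c_j[\varphi_j]$.

*Proof.* For the first claim, apply (14) to both terms on the right of
$$\delta^2+\varphi^2\pm2\delta\alpha\varphi=(\varphi\pm\delta\alpha)^2+\delta^2(1-\alpha^2).$$
For the second, apply it to $\sqrt{(1\pm\alpha)\varphi}$. For the third, write $\varphi=\sum c_j\alpha_j\varphi_j$ with $|\alpha_j|\le1$. ∎

Let $\hat q_i$ be a Borel choice of a point of $U$ nearest to $q_i$, and put $\hat Y=(\bar s,\bar{\mathbf p},\hat{\mathbf q})$.

**Lemma 7.3.** Let $F$ be $h$ or a component of $f$. For each $i\le M$, we have $[d_X(p_i)]\le C\varepsilon$ and
$$\bigl[F(\bar s,\bar p_i,\hat q_i,\xi(\bar{\mathbf p}))-F(t,x_{I_i},u_{I_i},\xi(\mathbf x))\bigr]\le C\varepsilon.$$

*Proof.* *Step 1: smoothing.* Let $P$ be a monomial of degree at most $2d$ on $\mathbb R^D$. The polynomial $\mathbb E_W\bigl(P(\zeta_I+W/\ell)-P(\zeta_I)\bigr)^2$ has norm at most $C\ell^{-2}$. Lemma 7.2(1) and the triangle inequality give
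$$[P(Y)-P(\zeta_I)]\le C\|P\|_R/\ell\qquad\text{for all polynomials with }\deg P\le2d.\tag{15}$$

*Step 2: constraints.* Let $Y'$ be a block of $Y$, let $\zeta'$ be the corresponding block of $\zeta_I$, and let $g$ be one of its constraints. With $\alpha=\mathbf 1_{\{g(Y')<0\}}$,
$$\mathcal E(g(Y')_-)=\mathcal E\bigl(\alpha\,(g(\zeta')-g(Y'))\bigr)-\mathcal E(\alpha\,g(\zeta')).$$
The first term is at most $C/\ell$ by (15). In the second term the other blocks integrate out, so (11) and (13) give $\mathcal E(\alpha g(\zeta'))\ge-C\ell^{-2}$. By Lemma 7.2(2), $[g(Y')_-]\le C/\ell$.

Let $e$ be the distance from $Y'$ to the set $[0,1]$, $X$ or $U$ of its block. Using (1) for $|Y'|\le2R$, and $g_0$ elsewhere, we get
$$e+e^d\le C\varepsilon+C\varepsilon^{1-\kappa}\sum_gg(Y')_- .$$
Since $\varepsilon^{1-\kappa}/\ell=\varepsilon$, Lemma 7.2(3) gives $[e+e^d]\le C\varepsilon$. This implies the bound on $d_X(p_i)$.

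Each block of $\hat Y$ is bounded and lies within the corresponding distance $e$ of the block of $Y$. For a monomial $P$ of degree at most $d$, the quantity $|P(\hat Y)-P(Y)|$ is thus at most $C$ times the sum of $e+e^d$ over at most $d$ blocks. Together with (15), this gives
$$[P(\hat Y)-P(\zeta_I)]\le C\varepsilon\|P\|_R\qquad\text{for }\deg P\le d.\tag{16}$$

*Step 3: sampling.* Apply (16) to $P(Y)=F(s,p_i,q_i,\xi(\mathbf p))$, whose norm is at most $C$. It remains to bound $[P_I]$, where
$$P_I=F(t,x_{I_i},u_{I_i},\xi(\mathbf x_I))-F(t,x_{I_i},u_{I_i},\xi(\mathbf x)).$$
This vanishes if $M=N$, so assume $M<N$.

A monomial of degree $j$ in $\xi(\mathbf x_I)$ is an average, over $(l_1,\dots,l_j)\in\{1,\dots,M\}^j$, of products of components of $b(x_{I_{l_1}}),\dots,b(x_{I_{l_j}})$. When $i,l_1,\dots,l_j$ are distinct, the expectation of this product given $I_i$ is the same monomial in $\xi(\mathbf x)$. The other tuples form a proportion at most $C/M$.

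Hence replacing $\xi(\mathbf x_I)$ by $\xi(\mathbf x)$ changes $\mathbb E_IP_I^2$ by at most $C/M$ in norm. This replacement turns it into $0$. So $\mathcal E(P_I^2)\le C/M\le C\varepsilon^2$, and Lemma 7.2(1) concludes. ∎

The same construction applies to $L_y$, with state blocks only. Denote the resulting functional by $\mathcal E_T$. Lemmas 7.2 and 7.3 hold for it with the same proofs, with $K$ in place of $X$ and with $F=H$.

### 7.3 Proof of Proposition 5.3

Let $V$ be given by Lemma 4.6 for $M$ agents, and set
$$\phi(t,\mathbf x)=\mathbb E_I\int V(s,\mathbf p)\,\Psi_Y^2\,dY .$$
At real points, $\phi$ is the expectation of $V$ at $(t,\mathbf x_I)$ perturbed by the noise $W/\ell$. By (6) and (13), $\|\phi\|_{2R}\le C\Lambda2^{k'/2}$. The error in (12) is therefore at most $C\Lambda\varepsilon$. We now bound its three terms.

*Running term.* Since $V$ is Lipschitz and $W$ has a density, we may differentiate under the expectation. This gives
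$$\tilde L_z(\mathcal A_N\phi)+L_z(h^N)=\mathcal E\Bigl(\partial_sV+\sum_{i=1}^M\nabla_{p_i}V\cdot f^N_{I_i}+\frac1M\sum_{i=1}^Mh(t,x_{I_i},u_{I_i},\xi(\mathbf x))\Bigr).$$
Let $S(Y)$ be the left-hand side of (8) with $\mathbf u=\hat{\mathbf q}$. Since $|\nabla_{p_i}V|\le\Lambda/M$, Lemma 7.3 shows that the expression above differs from $\mathcal E(S)$ by at most $C\Lambda\varepsilon$. We have $0\le S\le C\Lambda$ almost everywhere, so $\mathcal E(S)\ge-C\Lambda\ell^{-2}$ by Lemma 7.2(2). Thus
$$L_z(h^N)\ge-\tilde L_z(\mathcal A_N\phi)-C\Lambda\varepsilon.\tag{17}$$

*Terminal term.* Integrating out $s$ gives $\tilde L_y(\phi(1,\cdot))=\mathcal E_T(V_T)$, where $V_T(\mathbf p)=\mathbb E\,V(1+W_1/\ell,\mathbf p)$. By (6) and (7),
$$V_T(\mathbf p)\le H^M(\bar{\mathbf p})+\frac\Lambda M\sum_id_K(p_i)+\frac{C\Lambda}\ell .$$
Lemmas 7.2(2) and 7.3 for $\mathcal E_T$ then yield
$$L_y(H^N)\ge\tilde L_y(\phi(1,\cdot))-C\Lambda\varepsilon.\tag{18}$$

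*Initial term.* Let $\mathbf a'$ lie in the $G$-orbit of $\mathbf a$. By (6), and by Lemma 4.5 when $M<N$,
$$\phi(0,\mathbf a')\ge\mathbb E_I\,\rho_M^\Lambda(\mathbf a_I')-C\Lambda/\ell\ge\rho_N^\Lambda(\mathbf a)-C\Lambda\varepsilon.\tag{19}$$

Add (17) and (18), then use (12) and (19). We obtain
$$L_z(h^N)+L_y(H^N)\ge\rho_N^\Lambda(\mathbf a)-C\Lambda\varepsilon$$
for every feasible pair. This is the proposition. ∎

## 8 Example: coupled integrators with a parity obstruction

Each agent has state $(\alpha,\beta,\gamma)\in X=[-1,1]^3$ and control $(u,u')\in U=[-1,1]^2$. The boxes are described by $1-\alpha^2\ge0$ and its analogues. All agents start at the origin, and
$$\dot\alpha_i=u_i,\qquad\dot\beta_i=\xi=\frac1N\sum_l\alpha_l,\qquad\dot\gamma_i=u_i' .$$
The target and the costs are
$$K=\{\alpha^2=1,\ \gamma^2=\gamma,\ \beta\gamma=0,\ \beta^2\le1\},\qquad h=0,\qquad H=(1-\gamma)^2,$$
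where each equation stands for two inequalities. Assumption 1 holds with $R=3$ and trivial $\Gamma$. Inequality (1) holds with $\kappa=1$; for $K$, treat the cases $\gamma\le1/2$ and $\gamma>1/2$ separately.

An admissible trajectory has $\alpha_i(t)=\sigma_it$ with $\sigma_i=\pm1$, so $\beta_i(1)=\frac1{2N}\sum_l\sigma_l$. Hence $\rho_N=0$ for even $N$ and $\rho_N=1$ for odd $N$. The problem is always feasible, the dynamics are affine in the control, and $U$ is convex. Thus the assumptions of [1] hold for every $N$.

**Proposition 8.1.** If $N\ge4k+1$ is odd, then $\rho^G_{N,k}=0$, whereas
$$\rho_N^\star\ge\rho_N^\Lambda\ge\min\Bigl(\frac12,\frac\Lambda{8N}\Bigr)\qquad\text{for all }\Lambda\ge1 .$$

*Proof.* We use the theorem of Grigoriev and Laurent [9; 15, Theorem 6], in the form given in [12, Section 1.1]. For odd $N\ge3$, there is an $S_N$-invariant linear functional $\tilde E$ on the polynomial functions of degree at most $N-1$ on $\{\pm1\}^N$ such that $\tilde E(1)=1$, $\tilde E\bigl((\sum\sigma_l)^2\bigr)=0$, and $\tilde E(P^2)\ge0$ for $\deg P\le(N-1)/2$. By Cauchy–Schwarz, $\tilde E(P\sum\sigma_l)=0$ for $\deg P\le2k$.

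Put $x_i(t)=(\sigma_it,0,t)$, with control $(\sigma_i,1)$, and define
$$L_z(P)=\int_0^1\tilde E\bigl(P(t,\mathbf x(t),\mathbf u)\bigr)dt,\qquad L_y(P)=\tilde E\bigl(P(\mathbf x(1))\bigr).$$
Along these curves every constraint is nonnegative and independent of $\sigma$, so the positivity conditions hold. Moreover,
$$\mathcal A_N\phi-\frac d{dt}\phi(t,\mathbf x(t))=\frac tN\Bigl(\sum_l\sigma_l\Bigr)\sum_i\partial_{\beta_i}\phi ,$$
and $\tilde E$ annihilates the right-hand side. The pair is thus feasible with cost $0$. Since $H$ is a square, $\rho^G_{N,k}=0$.

For the penalized bound, note that $J\ge0$. It suffices to show that $\Delta<1/(8N)$ implies $J\ge1/2$. In that case every $\Delta_i$ is less than $1/8$. All coordinates then stay in $[-5/4,5/4]$, so the projection onto $B$ has no effect.

Let $(\sigma_i,\beta_i^*,\gamma_i^*)$ be a point of $K$ nearest to $x_i(1)$. Integrating forward from $0$ and backward from $1$ gives $|\alpha_i(t)-\sigma_it|\le\Delta_i$. Since $N$ is odd,
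$$\Bigl|\int_0^1\xi\,dt\Bigr|\ge\frac1{2N}-\Delta>3\Delta .$$
If $\gamma_i^*=1$, then $\beta_i^*=0$, and so $\Delta_i\ge|\int\xi\,dt|>3\Delta$. This happens for at most a third of the agents. The others have $|\gamma_i(1)|\le1/8$. Hence $J\ge\frac23\bigl(\frac78\bigr)^2>\frac12$. ∎

For odd $N$, an error below $1/2$ therefore requires $k>(N-1)/4$. Taking $N=4k+1$ and $\Lambda=1$ also shows that the exponent $1/3$, which Theorem 5.1 gives for $\kappa=1$, cannot be replaced by any number greater than $1$.

## 9 Conclusion

For identical agents with a fixed initial distribution, the two iterated limits of the symmetry-reduced hierarchy can differ. Letting $N$ grow before $k$ gives the mean-field cost. Relaxations of bounded order reach any prescribed accuracy for all $N$ exactly when that cost is the limit of the relaxed $N$-agent costs.

Several questions remain open. For $\kappa=1$, the best exponent in the first part of Theorem 5.1 lies between $1/3$ and $1$, and we have not determined it. The threshold $N_0$ in Proposition 5.2 is not explicit. Formula (9) is not established for initial distributions that vary with $N$. Finally, our results concern optimal costs, and we have not addressed the numerical recovery of trajectories.

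## A Appendix

### A.1 Proof of Lemma 4.4

Given a process, choose measurably a point $\hat x_i(t)\in X$ nearest to $x_i(t)$. Choose also a point $\hat x_i^T\in K$ nearest to $x_i(1)$. Set
$$\Pi=dt\,\delta_{\nu_{(\hat{\mathbf x}(t),\mathbf u(t))}},\qquad\Pi_T=\delta_{\nu_{\hat{\mathbf x}^T}}.$$
Under these replacements, a bounded Lipschitz function changes by at most a constant times $d_X(x_i(t))$ or $d_K(x_i(1))$. The cost of $(\Pi,\Pi_T)$ is therefore within $C\Delta$ of $J$.

Fix $\Phi$. Replace each monomial $x^\alpha$ in its moments by a smooth compactly supported function that agrees with $x^\alpha$ near $B$. Apply the chain rule along $t\mapsto\nu_{\mathbf x(t)}$. Then replace $\dot x_i$ by $f_i^N(\bar{\mathbf x},\mathbf u)$, and the states by their nearest points. All functions involved are bounded and Lipschitz. Hence (3) holds up to an error $C_\Phi\Delta$, with $C_\Phi$ independent of $N$.

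The pairs $(\Pi,\Pi_T)$ lie in a fixed compact set, and the integrands in the cost and in (3) are continuous. Every limit point is thus feasible, which proves the first claim.

For fixed $N$, use instead $\mu=dt\,\delta_{(\hat{\mathbf x}(t),\mathbf u(t))}$ and $\mu_T=\delta_{\hat{\mathbf x}^T}$, and cut off $\phi$ outside a neighborhood of $B^N$. Then (2) holds up to $C_{\phi,N}\Delta$, and we conclude in the same way. ∎

### A.2 Proof of Lemma 4.5

Let $\Xi$ be the convex hull of $b(B)$, and let $\varsigma=dt+\delta_1$ on $[0,1]$. For a path $\omega=(x,u)$ and a continuous curve $\xi$ in $\Xi$, put $b_\omega(t)=b(\bar x(t))$ and
$$\begin{aligned}c(\omega,\xi)={}&\int_0^1\Bigl(h(t,\bar x,u,\xi)+\Lambda|\dot x-f(\bar x,u,\xi)|+\Lambda d_X(x)\Bigr)dt\\&+H(\bar x(1),\xi(1))+\Lambda d_K(x(1)).\end{aligned}$$
For a process, $J+\Lambda\Delta$ is the average of the $c(\omega_i,\xi)$, where $\xi$ is the average of the $b_{\omega_i}$. The function $c$ is $C_1\Lambda$-Lipschitz in $\xi\in L^1(\varsigma)$, with $C_1\le C$.

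Let $\mathcal D$ be the closed ball of radius $C_1\Lambda$ in $L^\infty(\varsigma;\mathbb R^r)$. For $\lambda\in\mathcal D$, define
$$\psi_{\xi,\lambda}(a)=\inf_{\omega:\ x(0)=a}\Bigl\{c(\omega,\xi)+\int\lambda\cdot(b_\omega-\xi)\,d\varsigma\Bigr\}.$$
The expression in braces is at least $\Lambda(\int|\dot x|\,dt-C)$. For a constant path it is at most $C\Lambda$. So $|\psi_{\xi,\lambda}|\le C\Lambda$, and only paths of length at most $C$ matter in the infimum.

Likewise, only processes of average length at most $C$ matter in $\rho_M^\Lambda$. Their mean fields lie in the set $\mathcal F$ of absolutely continuous curves in $\Xi$ of length at most $C_2$, for some $C_2\le C$.

*Step 1: an upper bound for $N$ agents.* Fix $\xi\in\mathcal F$. Draw independent random paths $\omega_i$ starting from $a_i$, each with a finitely supported law. At each time, the variance of $\frac1N\sum b_{\omega_i}$ is at most $C/N$. Hence
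$$\rho_N^\Lambda(\mathbf a)\le\frac1N\sum_i\mathbb E\,c(\omega_i,\xi)+C_1\Lambda\Bigl\|\frac1N\sum_i\mathbb E\,b_{\omega_i}-\xi\Bigr\|_{L^1(\varsigma)}+\frac{C\Lambda}{\sqrt N}.$$
The sum of the first two terms is
$$\max_{\lambda\in\mathcal D}\ \frac1N\sum_i\mathbb E\Bigl(c(\omega_i,\xi)+\int\lambda\cdot(b_{\omega_i}-\xi)\,d\varsigma\Bigr).$$
The function being maximized is affine in the $N$-tuple of laws. It is also affine and continuous in $\lambda$ on the weak-$\star$ compact convex set $\mathcal D$. Under these conditions, Fan's minimax theorem [5] allows us to exchange the infimum over the laws with the maximum. This gives
$$\rho_N^\Lambda(\mathbf a)\le\sup_{\lambda\in\mathcal D}\langle\nu_{\mathbf a},\psi_{\xi,\lambda}\rangle+C\Lambda N^{-1/2}.$$

*Step 2: a lower bound for the sample.* Take a process starting from $\mathbf a_I$ with mean field $\xi\in\mathcal F$. The terms containing $\lambda$ sum to zero over its agents. Hence $J+\Lambda\Delta\ge\langle\nu_{\mathbf a_I},\psi_{\xi,\lambda}\rangle$ for every $\lambda\in\mathcal D$. By Step 1,
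$$\rho_M^\Lambda(\mathbf a_I)\ge\rho_N^\Lambda(\mathbf a)-C\Lambda N^{-1/2}-Z,\qquad Z=\sup_{\xi\in\mathcal F,\ \lambda\in\mathcal D}\bigl|\langle\nu_{\mathbf a_I}-\nu_{\mathbf a},\psi_{\xi,\lambda}\rangle\bigr|.$$

*Step 3: the sampling error.* Let $\hat\lambda(t)=\int_{[t,1]}\lambda\,d\varsigma$. This function is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz on $[0,1]$. For an absolutely continuous curve $\beta$,
$$\int\lambda\cdot\beta\,d\varsigma=\hat\lambda(0)\cdot\beta(0)+\int_0^1\hat\lambda\cdot\dot\beta\,dt .$$
Apply this to $\beta=b_\omega-\xi$, which has length at most $C$. We obtain
$$\|\psi_{\xi,\lambda}-\psi_{\xi',\lambda'}\|_\infty\le C\Lambda\|\xi-\xi'\|_{L^1(\varsigma)}+C\|\hat\lambda-\hat\lambda'\|_\infty .$$

Uniformly bounded, uniformly Lipschitz functions on $[0,1]$ can be covered by $e^{C/\delta}$ balls of radius $\delta$ in the supremum norm [21, Theorem 2.7.1]. The same bound holds in $L^1(\varsigma)$ for uniformly bounded monotone functions [21, Theorem 2.7.5]. It extends to $\mathcal F$, whose components are differences of such functions. The uniformly bounded class $\{\psi_{\xi,\lambda}/\Lambda\}$ therefore has covering numbers at most $e^{C/\delta}$ in the supremum norm.

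Dudley's entropy bound for empirical processes [21, Theorem 2.14.1] now gives
$$\mathbb EZ\le\frac{C\Lambda}{\sqrt M}\int_0^1\sqrt{1+C/\delta}\,d\delta\le\frac{C\Lambda}{\sqrt M}.$$
Since $M\le N$, the lemma follows. ∎

### A.3 Proof of Lemma 4.6

For $0\le s<1$, let $V(s,\mathbf p)$ be the infimum of $J+\Lambda\Delta$ over processes of $M$ agents on $[s,1]$ with $\mathbf x(s)=\mathbf p$. Constant paths show that $|V|\le C\Lambda$.

Given a process starting from $\mathbf p'$, add to it $(\mathbf p-\mathbf p')\max(0,1-(t-s)/\delta)$. Its penalized cost increases by at most $\frac\Lambda M\sum|p_i-p_i'|+C\Lambda\delta$. Letting $\delta\to0$ proves (6) for $s=s'$.

Now let $s<s'<1$. Waiting at $\mathbf p$ gives $V(s,\mathbf p)\le V(s',\mathbf p)+C\Lambda(s'-s)$. Conversely, take a process starting from $(s,\mathbf p)$ and put
$$A=\frac\Lambda M\sum_i\int_s^{s'}|\dot x_i|\,dt .$$
Its penalized cost on $[s,s']$ is at least $A-C\Lambda(s'-s)$. Its remaining cost is at least $V(s',\mathbf x(s'))\ge V(s',\mathbf p)-A$. This proves (6) on $[0,1)$. Extend $V$ to $s=1$ by continuity. Constant paths then give (7).

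By Rademacher's theorem, $V$ is differentiable at almost every $(s,\mathbf p)$ with $0<s<1$. From such a point, apply a constant control $\mathbf u$ and move with the constant velocities $f_i^M(\bar{\mathbf p},\mathbf u)$ for a time $\delta$, reaching $\mathbf p^\delta$. Concatenation gives
$$V(s,\mathbf p)\le V(s+\delta,\mathbf p^\delta)+\delta\Bigl(h^M(s,\bar{\mathbf p},\mathbf u)+\frac\Lambda M\sum_id_X(p_i)\Bigr)+o(\delta),$$
and (8) follows.

Finally, for $s\notin[0,1]$, set $V(s,\mathbf p)=V(\bar s,\mathbf p)+C_3\Lambda(s-\bar s)$. This preserves (6). The terms of (8) other than $\partial_sV=C_3\Lambda$ are bounded by $C\Lambda$, with $C$ independent of $C_3$. Hence (8) also holds outside $[0,1]$ when $C_3$ is large enough. ∎
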